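# Near-Tight Bounds for Generating Exactly Fair and Interpretable Clusters from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from demonstrations has been proposed as a way to cluster under fairness and interpretability constraints that no existing solver supports. The guarantee stated for this approach assumes well-separated clusters. We study what polynomial time allows without that assumption. We consider $k$-center, with $k$ part of the input, under a fixed and known set of constraints that must hold exactly. Each of the $n$ nodes is revealed with probability $p\ge 1/n$, together with its center in an expert's clustering.

For any set of group fairness constraints, we achieve cost within a factor $O(\sqrt{n/p}\,\log^{5/2}n)$ of the expert's. For one set of four such constraints, and $p$ bounded away from 1, this is optimal up to a factor $n^\varepsilon$ unless NP = RP. For one pair of a fairness constraint and an interpretability constraint, no ratio $(1-p)n^{1-\varepsilon}$ is achievable unless NP = RP, whereas $O(1+(1-p)n)$ is easy. For this pair, seeing 99% of an optimal clustering leaves the worst-case ratio essentially where it is with no demonstrations. Both lower bounds hold in the Euclidean plane.

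## 1 Introduction

A clustering used in a consequential decision often has to meet several requirements at once. A city that assigns residents to service centers may want each center to reflect the population in sex and in ethnicity. It may also want most clients of each center to share an occupation, so that the center is easy to describe. Clustering algorithms are usually designed for one such requirement at a time.

Galhotra, Saisubramanian and Zilberstein (2021) propose learning the requirements from an expert who shows how a few random nodes are clustered. They treat a combination of constraints as one more candidate constraint, and give a greedy algorithm for candidates that have no solver. They state that this algorithm recovers the expert's clusters from $\Theta(\log n)$ demonstrations under a *margin property*: each node is closer to all members of its own cluster than to any other node. Their experiments produce fair and interpretable clusters from labels on less than a quarter of the data.

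The margin property is restrictive, because fairness often requires separating nearby nodes. One might hope to replace it with more demonstrations. *How good a clustering can be computed after seeing a given fraction of the expert's?*

We answer this question, up to a factor $n^\varepsilon$, for the hardest fixed sets of group fairness and interpretability constraints, when no violation is allowed. Table 1 lists the bounds. They come from three contributions: (1) an algorithm that turns demonstrations into exactly fair clusters for any fixed set of group fairness constraints; (2) a lower bound showing that its dependence on the number of demonstrated nodes is nearly optimal; and (3) a construction in which one fairness constraint and one interpretability constraint make demonstrations almost useless.

| Constraints | Ratio achieved for every fixed set | Ratio impossible for some fixed set, unless NP = RP | Exponent of $n$ at $p=0.99$ |
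|---|---|---|---|
| Group fairness | $O(\sqrt{n/p}\,\log^{5/2}n)$ (Theorem 2) | $n^{-\varepsilon}\sqrt{(1-p)n/p}$ (Theorem 3) | $1/2$ |
| Group fairness and interpretability | $O(1+(1-p)n)$ (Theorem 1) | $(1-p)n^{1-\varepsilon}$ (Theorem 4) | $1$ |

*Table 1: Polynomial-time ratios when each node's center is revealed with probability $p$.*

## 2 Background and Related Work

**Fair Clustering.** Chierichetti et al. (2017) introduced clustering with balanced groups. For one sensitive feature whose proportions must be preserved exactly, Bercea et al. (2019) give a 5-approximation for $k$-center. Bera et al. (2019) obtain constant ratios for several features by allowing additive violations. Böhm et al. (2020) use three-dimensional matching to prove hardness of factor 2. Bandyapadhyay et al. (2024) prove hardness of factor $n^{1-\varepsilon}$ for pairwise fair $k$-median with overlapping groups that encode an input hypergraph. These lower bounds concern algorithms that see nothing of an optimal solution.

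**Interpretable Clustering.** We use the homogeneity constraint of Saisubramanian, Galhotra and Zilberstein (2020), who give a 2-approximation for fully homogeneous clusters.

**Optimization with Advice.** Same-cluster queries make certain hard clustering problems tractable under a margin (Ashtiani, Kushagra and Ben-David 2016). Our model is the clustering version of variable subset advice (Ghoshal, Makarychev and Makarychev 2024), also called partial predictions (Cohen-Addad et al. 2024). The closest lower bound we know is due to Ghoshal et al. They show that Max 3-Lin stays hard when a sufficiently small constant fraction of the solution is revealed, assuming the Exponential Time Hypothesis and linear-size PCPs. Our bounds allow any constant fraction below 1 and assume only NP ≠ RP.

**Techniques.** Our algorithm grows regions in the manner of Goemans and Williamson (1995), smallest first as in the decoder of Delfosse and Nickerson (2021). It is guided by the principle that a space of small volume looks one-dimensional at large scales (Guth 2017). Our reductions simulate the expert without knowing a solution, as in zero-knowledge proofs (Goldwasser, Micali and Rackoff 1989). They also use Prouhet's classical idea of residue classes with equal moments.

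We rely on three published results.

- **Random partitions** (Bartal 1996; Fakcharoenphol, Rao and Talwar 2004). Given an $n$-point metric and $D>0$, one can sample in polynomial time a partition into parts of diameter at most $D$, such that each ball of radius $t$ meets more than one part with probability $O(t\log n/D)$.
- **Planar 3DM** (Dyer and Frieze 1986). The input consists of three classes of elements and a family of triples, each with one element from every class. Deciding whether some triples cover every element exactly once is NP-complete. This holds even if the incidence graph is planar and each element lies in two or three triples.
- **Grid drawings** (Valiant 1981). A planar graph with $N$ vertices and maximum degree three can be drawn in polynomial time on an $O(N)\times O(N)$ grid, with edges as grid paths that meet only at common endpoints.

## 3 Problem Formulation

**Problem Statement:** An instance consists of a set $V$ of $n$ nodes in a metric space, an integer $k$, and a *type* for each node that lists its categorical feature values. Several nodes may share a location. The number $q$ of types and the set $\Omega$ of constraints are fixed and known.

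A set of nodes is *feasible* if it is empty or satisfies every constraint in $\Omega$. A *feasible clustering* partitions $V$ into at most $k$ feasible sets and gives each a center in $V$. Its *cost* is the largest distance from a node to its center. The expert holds a feasible clustering of cost $r^*$, in which node $v$ has center $c(v)$.

**Definition 1.** A **demonstration of rate $p$** reveals each node $v$ independently with probability $p$, together with the name of its cluster and its center $c(v)$.

This is a globally informative demonstration in the sense of Galhotra et al., with centers added. Our lower bounds therefore also apply when centers or names are withheld. Only Theorem 2 uses the centers.

**Definition 2.** A learner has **ratio $R$** if, for every instance and every expert clustering, it returns a feasible clustering of cost at most $Rr^*$ with probability at least $2/3$.

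**Assumption 1.** The rate $p=p(n)$ is rational, is computable in time polynomial in $n$, and satisfies $1/n\le p<1$.

### 3.1 Fairness and Interpretability Constraints

Each constraint refers to one feature and has fixed rational thresholds.

**Group fairness, $\omega_{GF}[\alpha,\beta]$.** Each value of the feature is held by a fraction of the cluster that lies in $[\alpha,\beta]$.

**Interpretability, $\omega_{IC}[\beta]$.** Some value of the feature is held by at least a fraction $\beta$ of the cluster.

Let $z(S)\in\mathbb Z^q$ count the nodes of each type in $S$, and write $z(v)$ for $z(\{v\})$. Feasibility depends only on $z(S)$.

If $\Omega$ contains only group fairness constraints, there is a fixed finite set $A\subset\mathbb Z^q$ such that $S$ is feasible exactly when $a\cdot z(S)\ge0$ for all $a\in A$. We include the unit vectors in $A$, and write $y\preceq y'$ if $a\cdot y\le a\cdot y'$ for all $a\in A$.

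## 4 Solution Approach

Both algorithms are described as if $r^*$ were known. To remove this assumption, try every pairwise distance, including zero, and keep the cheapest feasible output.

### 4.1 Naive Algorithm

Join two revealed nodes if they have the same cluster name. Join each unrevealed node to all nodes within distance $2r^*$. Split every connected component into as few feasible sets as possible, by dynamic programming over count vectors. Center each set at one of its members.

This algorithm ignores the statistical information in the demonstration. The following informal example shows what it misses.

**Example 1.** Consider a chain of $L$ clusters in which consecutive clusters share a pool of $2w$ nodes. The expert either splits every pool evenly, or splits every pool as $w+1$ and $w-1$ in order to move one surplus node along the chain. One pool says little about which case holds. An average over all pools decides it once $pL\gg w$. Since $Lw\le n$, this suggests that chains much longer than $\sqrt{n/p}$ can be read from the demonstration.

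### 4.2 Proposed Algorithm

Algorithm 1 handles group fairness constraints. It cuts the data into parts of small diameter, and then uses averages like that of Example 1 to repair the clusters it has cut.

Let $G$ be the graph that joins nodes at distance at most $r^*$. In the description and analysis of Algorithm 1, diameters and balls $B(v,t)$ are measured in hops of $G$. For a large constant $K\ge144$ depending on $\Omega$, put
$$\Lambda=\frac{K\log^3n}{p},\qquad D=\sqrt{\Lambda n}\,\log n .$$

**Algorithm 1: Cut and Repair**

1. Let $\rho(v)$ be the least positive integer such that $|B(v,t)|\le t^2/\Lambda$ for all integers $t\ge\rho(v)$.
2. Scan the nodes by decreasing $\rho$. Select $v$ if $B(v,\rho(v))$ is disjoint from the balls selected earlier.
3. Draw a random partition of each component of $G$ into *parts* of diameter at most $D$.
4. For each selected $v$ such that $B(v,3\rho(v))$ meets several parts, call this ball a *seed* of *mass* $\rho(v)$.
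5. Merge overlapping seeds into disjoint *regions*, adding their masses. Mark all regions *open*. Set $U\leftarrow V$.
6. While an open region exists, perform a *run*:
   - Let $T_0$ be an open region of least mass, and let $\mu$ be its mass.
   - For $t=1,\dots,\mu$, let $T_t$ consist of $T_{t-1}$, its neighbors, and every region containing one of these neighbors.
   - Replace the regions inside $T=T_\mu$ by $T$, adding their masses.
   - If the new mass is at least $2\mu$, mark $T$ open. Otherwise mark it *closed* and call Repair.
7. Take the sets produced by Repair and the sets $U\cap P$ for all parts $P$. Choose a maximal set of nodes whose pairwise distances in the original metric exceed $2r^*$. Assign each nonempty set to a chosen node within $2r^*$ of one of its members, and merge sets assigned to the same node.

A run that calls Repair is a *closing run*. It absorbs no other open region, because each has mass at least $\mu$.

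**Repair.** Let $\psi(v)$ be the least $t$ with $v\in T_t$, or $\mu+1$ if there is none. Put $\lambda(v)=\psi(c(v))$, which is known when $v$ is revealed. Let $m=\lfloor\mu/4\rfloor$ and
$$I^-=\{m+1,\dots,2m\},\qquad I^+=\{2m+1,\dots,3m\}.$$
Let $\phi^\pm(i)$ be the fraction of $t\in I^\pm$ with $t\ge i$. For each part $P$, compute
$$\hat y_P^\pm=\sum_{v\in U\cap P}\phi^\pm(\psi(v))\,z(v)+\frac1p\sum_{\substack{v\in P\\ \text{revealed}}}\big(\phi^\pm(\lambda(v))-\phi^\pm(\psi(v))\big)z(v).$$
Find $y\in\{0,\dots,n\}^q$ such that
$$a\cdot\hat y_P^--\tfrac13\ \le\ a\cdot y\ \le\ a\cdot\hat y_P^++\tfrac13\qquad\text{for all }a\in A.\tag{1}$$
Choose $Y_P\subseteq\{v\in U\cap P:\psi(v)\le3m+1\}$ with $z(Y_P)=y$. Abort if either choice is impossible. Finally, produce the set $Y=\bigcup_PY_P$ and remove it from $U$.

**Complexity.** A closing run reduces the number of open regions, and any other run reduces the number of regions. Neither number ever increases, so there are at most $2n$ runs. System (1) is solved by enumeration. The total time is polynomial for fixed $q$.

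## 5 Theoretical Analysis

We first prove the guarantees of the two algorithms, and then show that neither can be improved much.

### 5.1 Guarantees of the Algorithms

**Theorem 1.** *For every fixed set of group fairness and interpretability constraints, the naive algorithm runs in polynomial time and has ratio $O(1+(1-p)n)$.*

*Proof.* Each expert cluster is a clique in the graph built by the algorithm. Every component is therefore a union of expert clusters, and at most $k$ sets are returned.

Suppose $h$ nodes are unrevealed. A shortest path has no three consecutive revealed nodes, so it has at most $3h+2$ nodes. Each edge has length at most $2r^*$, so the cost is at most $(6h+2)r^*$. By Markov's inequality, $h\le3(1-p)n$ with probability at least $2/3$. ∎

We turn to Algorithm 1. Its parts, regions and runs do not depend on the demonstration.

**Lemma 1.** *Every expert cluster that meets several parts lies, with its center, in a seed. With probability at least $0.9$, the total mass is $O(\sqrt{\Lambda n})$.*

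*Proof.* By Step 2, every node is within $2\rho(v)$ of some selected $v$. An expert cluster with center $c$ lies in $B(c,1)$, and hence in some $B(v,3\rho(v))$. This proves the first claim.

We have $\rho(v)\ge\sqrt\Lambda\ge12$. Minimality of $\rho(v)$ gives
$$|B(v,\rho(v))|>(\rho(v)-1)^2/\Lambda\ge\rho(v)^2/(4\Lambda).$$
The selected balls are disjoint, so $\sum\rho(v)^2\le4\Lambda n$ over selected $v$. The expected total mass is therefore $O(\sum\rho(v)^2\log n/D)=O(\sqrt{\Lambda n})$. Apply Markov's inequality. ∎

**Lemma 2.** *A region of mass $M$ has diameter $O(M\log n)$. In a closing run,*
$$|T|=O\!\left(\frac{p\mu^2}{K\log n}\right).\tag{2}$$
*The implied constants are absolute.*

*Proof.* The least mass of an open region never decreases. Suppose a seed belongs to the starting region $T_0$ of a run with mass $\mu$. We claim that the next starting region to which it belongs has mass at least $2\mu$. This is immediate if the run leaves $T$ open. If $T$ is closed, it must first be absorbed by an open region, whose mass is at least $\mu$.

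All masses lie between $\sqrt\Lambda$ and $\sum\rho(v)\le4n\sqrt\Lambda$. Each seed thus belongs to $O(\log n)$ starting regions. Charge the $\mu$ growth steps of a run to the seeds of $T_0$ according to their masses. It follows that a region of mass $M$ was built in $O(M\log n)$ steps.

Its seeds have total diameter at most $6M$, and a step increases the sum of the diameters of the regions involved by at most 2. This gives the diameter bound.

In a closing run, $T$ has mass below $2\mu$ and contains a node $v$ with $\rho(v)\le\mu$. Hence $T\subseteq B(v,t)$ for some integer $t=O(\mu\log n)$ with $t\ge\rho(v)$. Then $|T|\le t^2/\Lambda$, which is (2). ∎

Let $\xi_v$ indicate that $v$ is revealed. For a closing run and a part $P$, define
$$E_P^\pm=\sum_{v\in P}\Big(\frac{\xi_v}{p}-1\Big)\big(\phi^\pm(\lambda(v))-\phi^\pm(\psi(v))\big)z(v).$$

**Lemma 3.** *With probability at least $0.9$, we have $|a\cdot E_P^\pm|\le1/3$ for all closing runs, parts, signs and $a\in A$.*

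*Proof.* Condition on the partition, so that the summands are independent and centered. Since $|\lambda(v)-\psi(v)|\le1$, each difference of $\phi^\pm$ is at most $1/m$ in absolute value. It vanishes for $v\notin T$. By (2), the variance of $a\cdot E_P^\pm$ is
$$O\big(|T|/(p\mu^2)\big)=O\big(1/(K\log n)\big).$$

If some difference is nonzero, then $\psi$ takes a value in $[m+1,3m]$. It then takes every smaller nonnegative integer value, so $|T|>m$. Now (2) bounds each summand by $O(1/(p\mu))=O(1/(K\log n))$.

Bernstein's inequality gives failure probability $2n^{-\Omega(K)}$ for each of the $O(n^2)$ events. A sufficiently large $K$ completes the proof. ∎

**Lemma 4.** *Under the event of Lemma 3, Repair never aborts, and all sets taken in Step 7 are feasible.*

*Proof.* For the analysis, we maintain a partition of $U$ into feasible *pieces* with three properties.

1. Each piece is an expert cluster, or lies in one region together with the centers $c(v)$ of all its nodes.
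2. Each piece that meets several parts lies in one open region together with these centers.
3. Each node outside $U$ lies in the same region as its center.

Initially the pieces are the expert clusters, and the properties hold by Lemma 1. A run that leaves its region open preserves them.

Consider a closing run. The function $\psi$ is constant on each region that existed before the run. By property 1, $\lambda$ is constant on each piece. By property 2, a piece that meets several parts has $\lambda=0$ or $\lambda=\mu+1$. Put
$$y_P(t)=z(\{v\in U\cap P:\lambda(v)\le t\}).$$
For $1\le t\le\mu$, the difference $y_P(t)-y_P(t-1)$ counts a union of pieces. So does $\sum_Py_P(0)$. Therefore
$$y_P(0)\preceq y_P(1)\preceq\dots\preceq y_P(\mu),\qquad\sum_Py_P(0)\succeq0.\tag{3}$$

The average of $y_P(t)$ over $I^\pm$ is $\sum_{v\in U\cap P}\phi^\pm(\lambda(v))z(v)$. By property 3, $\lambda=\psi$ outside $U$. Hence $\hat y_P^\pm$ equals this average plus $E_P^\pm$. It follows from (3) that $y_P(2m)$ satisfies (1).

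Conversely, every solution $y$ of (1) satisfies
$$a\cdot y_P(m)-\tfrac23\le a\cdot y\le a\cdot y_P(3m)+\tfrac23 .$$
These inner products are integers, so
$$y_P(m)\preceq y\preceq y_P(3m).\tag{4}$$
In particular, $y\le y_P(3m)$ coordinatewise. Since $\lambda(v)\le3m$ implies $\psi(v)\le3m+1$, the set $Y_P$ exists. By (3) and (4), $z(Y)\succeq0$, so $Y$ is feasible.

Every node of $Y$ has $\lambda\le3m+2$. Replace all pieces with $\lambda\le3m+2$ by the sets
$$\{v\in U\cap P:\lambda(v)\le3m+2\}\setminus Y_P .$$
Each has count vector $y_P(3m+2)-z(Y_P)\succeq0$ and lies in one part. Since $3m+3\le\mu$, these sets and $Y$ lie in $T$ together with their centers. The three properties are preserved.

At the end no region is open, so every piece lies in one part. Each $U\cap P$ is a union of pieces, and is therefore feasible. ∎

**Theorem 2.** *For every fixed set of group fairness constraints, Algorithm 1 runs in polynomial time and has ratio $O(\sqrt{n/p}\,\log^{5/2}n)$, given a demonstration of rate $p$ that includes centers.*

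*Proof.* With probability at least $0.8$, the events of Lemmas 1 and 3 both hold. The sets in Step 7 are then feasible by Lemma 4, and have diameter $O(D)$ by Lemmas 1 and 2. Step 7 chooses at most one node from each expert cluster, so it chooses at most $k$. Merging preserves group fairness, and the final cost is $O(D)r^*$. ∎

### 5.2 Simulating the Expert

Both lower bounds show that the demonstration can be imitated by someone who does not know a solution.

**Lemma 5.**

*(a) For $b\ge1$, the $\chi^2$-divergence of $\mathrm{Bin}(b-1,p)$ from $\mathrm{Bin}(b,p)$ is $p/(b(1-p))$.*

*(b) Fix integers $H,\kappa\ge1$ and let $b\ge2H$. There are signed measures $Q_{b,\eta}$, whose masses are polynomials in $\eta$ of degree less than $\kappa$, such that for all integers $|\eta|\le H$,*
$$\|\mathrm{Bin}(b+\eta,p)-Q_{b,\eta}\|_1=O_{H,\kappa}\big(((1-p)b)^{-\kappa/2}\big).$$

*Proof.* (a) The likelihood ratio at $i$ is $(b-i)/(b(1-p))$. Its variance under $\mathrm{Bin}(b,p)$ is as stated.

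(b) Identify measures with their generating functions, and put $g=1-p+pX$. Then
$$g^{b+\eta}=\sum_{i=0}^{2H}\binom{\eta+H}{i}\,g^{b-H}(g-1)^i .$$
Let $Q_{b,\eta}$ be the sum of the terms with $i<\kappa$. For $b'=\lfloor(b-H)/\kappa\rfloor$, part (a) and Cauchy–Schwarz give
$$\|g^{b'}(g-1)\|_1\le((1-p)(b'+1))^{-1/2}.$$
Each omitted term contains $\kappa$ such factors. The norm is submultiplicative, with $\|g\|_1=1$ and $\|g-1\|_1\le2$, so the bound follows. ∎

**Tables.** We divide the nodes into *batches* of equal type and location, and fix the names and centers of the expert's clusters in advance. A *table* says how many nodes of each batch go to each cluster. The expert splits every batch uniformly at random according to the table.

Given the table, an entry $b$ produces $\mathrm{Bin}(b,p)$ revealed nodes, independently of the other entries. By symmetry within batches, the demonstration is uniform among those with these revealed counts. It therefore suffices to simulate the counts.

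**The grid.** Fix $\varepsilon\in(0,1)$ and a target ratio $R=R(n)\ge1$. Take a Planar 3DM instance whose incidence graph has $N$ vertices, and put
$$n=14N^{\lceil8/\varepsilon\rceil},\qquad N\le n^{\varepsilon/8}.$$
We may assume that $\varepsilon$ is rational and $N$ is large. Choose an integer $L$ with $3R<L=O(R)$.

Draw the graph on a grid and double all coordinates, so that each cell has at most one drawn vertex among its corners. Then scale the grid so that its edges have length $L$. Integer points on grid edges are *sites*, and the unit segments between consecutive sites are *links*. There are $O(N^2L)$ links. We use two geometric facts.

- **(G1)** Disjoint grid edges are at distance at least $L$. A grid vertex is at distance at least $L$ from every grid edge not containing it.
- **(G2)** If $x$ and $y$ lie on distinct grid edges with a common endpoint, both are within $|x-y|$ of that endpoint.

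Each construction places $o(n)$ nodes at sites and at midpoints of links. The remaining nodes form one feasible cluster at a distant point, and play no further role. We let $k$ be the number of named clusters.

**Lemma 6.** *Suppose that an instance can be built, and simulated counts sampled, in polynomial time, with the following properties.*

1. *If an exact cover exists, there is a random table that always gives an optimal clustering of cost $1/2$, and whose revealed counts are within total variation distance $o(1)$ of the simulated counts.*
2. *If the nodes can be partitioned into feasible sets of diameter less than $L/3$, an exact cover exists.*

*Then a polynomial-time learner with ratio $R$ implies NP = RP, even if its guarantee applies only to optimal experts.*

*Proof.* Generate a demonstration from the simulated counts, rejecting if they exceed a batch size. Run the learner within its time bound. Accept if it returns a feasible clustering of cost less than $L/6$.

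If a cover exists, we accept with probability at least $2/3-o(1)$, because $R/2<L/6$. Otherwise we never accept. ∎

### 5.3 Lower Bound for Fair Clusters

Let $\Omega_1$ impose $\omega_{GF}[1/2,1/2]$ on each of three binary features, and $\omega_{GF}[0,1/2]$ on one ternary feature.

We use eight types. On the binary features, $\tau_1,\dots,\tau_4$ have the sign patterns
$$(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+),$$
and $\bar\tau_i$ has the pattern opposite to $\tau_i$. The ternary feature is 0 on all $\bar\tau_i$, is 1 on $\tau_1,\tau_2$, and is 2 on $\tau_3,\tau_4$. The *excess* $x_i$ of a set is its number of $\tau_i$ nodes minus its number of $\bar\tau_i$ nodes.

**Lemma 7.** *A set of nodes of these types is feasible for $\Omega_1$ exactly when $x_1=x_2=x_3=x_4\ge0$.*

*Proof.* The four sign vectors have rank three and sum to zero. The binary constraints thus say that the excesses have a common value $x$. If the set has $b$ barred nodes, its size is $2b+4x$. Ternary values 1 and 2 each occur at most $b+2x$ times. Value 0 occurs $b$ times, which is at most half the size exactly when $x\ge0$. ∎

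**Theorem 3.** *Fix $\varepsilon>0$ and suppose $R=n^{-\varepsilon}\sqrt{(1-p)n/p}\ge1$ for all large $n$. Unless NP = RP, no polynomial-time learner has ratio $R$ for $\Omega_1$. This holds in the Euclidean plane with optimal experts.*

*Proof.* **Construction.** Put $w=\lceil n^\varepsilon Lp/(1-p)\rceil$. For an element $e$ of class $i\in\{1,2,3\}$, the drawn edges at $e$ form a *net* of index $i$. An element of class 3 also has a net of index 4 on the same edges.

For each link of a net of index $i$, place $2w$ nodes of type $\tau_i$ at its midpoint and $w$ nodes of type $\bar\tau_i$ at each end. Place one further $\tau_i$ node at the net's element, so that each net has excess 1. Since $p\ge1/n$, this uses $O(N^2Lw)=O(N^2n^{1-\varepsilon})=o(n)$ nodes. Their number is even, and we pad with equally many $\tau_1$ and $\bar\tau_1$ nodes.

**Property 1 of Lemma 6.** Name one cluster for each occupied site, centered at a node there. In the *even table*, this cluster takes the nodes at its site and $w$ nodes from each adjacent midpoint batch. The simulator uses the even table.

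Given an exact cover, modify this table along the path from each element to its chosen triple. Each midpoint batch on the path sends $w+1$ nodes toward the triple and $w-1$ nodes back. The cluster at a chosen triple now has all excesses 1, and every other cluster has all excesses 0.

The resulting clustering is feasible and has cost $1/2$. It is optimal, because no nonempty set at a single midpoint is feasible, and distinct occupied locations are at least $1/2$ apart.

The two tables differ in $O(N^2L)$ entries. Squared Hellinger distance is symmetric, is at most the $\chi^2$-divergence, and is subadditive over products. By Lemma 5(a), its value for the two laws of counts is
$$O\!\left(\frac{N^2Lp}{w(1-p)}\right)=o(1).$$
Their total variation distance is therefore $o(1)$.

**Property 2.** Nets of equal index are disjoint, so by (G1) a cluster of diameter less than $L/3$ meets at most one net of each index.

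A cluster with positive excess contains nodes of nets of indices 1 and 2. By (G1), these nodes lie on grid edges with a common endpoint, which must be a triple $t$. By (G2), the whole cluster is within $2L/3$ of $t$, so it meets only nets through $t$.

Let $x_t$ be the sum of the common excesses of the clusters associated with $t$ in this way. Each net has excess 1, so $\sum_{t\ni e}x_t=1$ for every element $e$. The $x_t$ are nonnegative integers, and hence describe an exact cover. ∎

### 5.4 Lower Bound for Fair and Interpretable Clusters

Let $\Omega_2$ impose $\omega_{GF}[1/7,3/7]$ on a *color* (red, blue or green), and $\omega_{IC}[6/7]$ on a second feature with 13 *values*.

Together these constraints impose divisibility conditions. We use them to encode the cover in residues modulo 3, which the averages of Example 1 cannot detect.

**Layers.** The *star* of a triple $t$ is the union of the three drawn edges at $t$. A *ring* is the boundary of a grid cell. Stars and rings are called *layers*.

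A star meets at most six other stars, so seven values suffice to give intersecting stars different values. Give the rings four further values, according to the parities of their cell coordinates. By (G1), layers with the same value are at least $L$ apart. The last two values are $*$ and $\dagger$.

**Offsets.** Using Gaussian elimination, find $\sigma_{e,t}\in\{0,1,2\}$ for all $e\in t$ such that
$$\sum_{t\ni e}\sigma_{e,t}\equiv1\ \text{ for each }e,\qquad\sum_{e\in t}\sigma_{e,t}\equiv0\ \text{ for each }t\pmod 3.\tag{5}$$
An exact cover gives a solution $s$ of (5), with $s_{e,t}=1$ if $t$ is chosen and $0$ otherwise. If (5) has no solution, the reduction rejects.

**Nodes.** There are four building blocks.

- A *pair* of layer $j$ is a blue node and a green node, both with the value of $j$.
- A *sponsor* of a star is a red node with the value of that star.
- A *plain* node is a red node with value $*$.
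- A *token* is a blue node with value $*$ and a green node with value $\dagger$.

Put $w=\lceil n^{\varepsilon/2}/(1-p)\rceil$, and let $\deg(e)$ be the number of triples containing $e$. Place nodes as follows.

1. For each layer and each of its links, put $6w$ pairs of that layer at the midpoint, and $w$ plain nodes at each end.
2. For each $e\in t$, put $5w+\sigma_{e,t}$ pairs and $2w$ sponsors of star $t$ at $e$.
3. At each element $e$, put $\deg(e)w-1$ tokens and $(\sum_t\sigma_{e,t}-1)/3$ further plain nodes.

The numbers of red, blue and green nodes are in proportion $1:3:3$. For $R=(1-p)n^{1-\varepsilon}$, the total is $O(N^2Lw)=O(N^2n^{1-\varepsilon/2})=o(n)$. We pad with nodes of a single value in the same proportion.

**Lemma 8.** *If the nodes can be partitioned into feasible sets of diameter less than $L$, an exact cover exists.*

*Proof.* Blue nodes make up $3/7$ of the instance and at most $3/7$ of each cluster. The same holds for green. Each cluster therefore has $b$ red, $3b$ blue and $3b$ green nodes for some integer $b$, and at least $6b$ of them share a value.

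That value is neither $*$ nor $\dagger$, since these occur at most $4b$ times. All nodes of that value in the cluster belong to one layer, which we call its *owner*. Call a blue or green node a *guest* if it does not belong to the owner. Interpretability says that a cluster has at most as many guests as sponsors of its owner.

A cluster with guests thus has sponsors, all located at one element $e$. We say that its guests are *hosted at $e$*. By (G1), they are token nodes located at $e$, or nodes of layers through $e$. For a layer $j$ through $e$, define:

- $\mathrm{cap}(e,j)$ as $2w$ if $j$ is a star, and $0$ if it is a ring;
- $\mathrm{in}(e,j)$ as the number of guests hosted at $e$ in clusters owned by $j$;
- $\mathrm{out}(e,j)$ as the number of nodes of $j$ that are guests hosted at $e$.

Put $\delta(e,j)=\mathrm{cap}(e,j)-\mathrm{in}(e,j)+\mathrm{out}(e,j)$, which is nonnegative. All $2\deg(e)w-2$ token nodes at $e$ are guests hosted at $e$. Hence
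$$\sum_j\delta(e,j)=2\qquad\text{for each }e.\tag{6}$$

Let $n_j$ be the number of blue and green nodes of layer $j$. The clusters owned by $j$ contain
$$n_j+\sum_e\mathrm{cap}(e,j)-\sum_e\delta(e,j)$$
blue and green nodes, and this number is a multiple of 6.

Each link of $j$ contributes $12w$ to $n_j+\sum_e\mathrm{cap}(e,j)$. If $j$ is the star of $t$, each $e\in t$ contributes a further $12w+2\sigma_{e,t}$. By (5), the total is a multiple of 6. Therefore
$$\sum_e\delta(e,j)\equiv0\pmod6\qquad\text{for each }j.$$

By (6), each term is at most 2. A ring passes through at most one element, so its term is 0. A star has three terms, so they are all 0 or all 2. By (6) again, the stars of the second kind form an exact cover. ∎

**The expert's tables.** Name a cluster $C(x,j)$ for each layer $j$ and each site $x$ on it, centered at a fixed node located at $x$. Orient the links arbitrarily. Suppose that $s$ is an exact cover, and choose an integer $u_{\ell,j}$ for each link $\ell$ of each layer $j$.

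View $u_{\cdot,j}$ as a flow on layer $j$. Let $\Delta(x,j)$ be its net inflow at $x$, plus $\sigma_{e,t}-s_{e,t}$ if $x$ is an element $e$ and $j$ is the star of $t$. Let $\deg_j(x)$ be the number of links of $j$ at $x$. The table is as follows.

- Of the pairs of $j$ at the midpoint of $\ell$, send $3w+u_{\ell,j}$ to the cluster of $j$ at its head, and $3w-u_{\ell,j}$ to the cluster of $j$ at its tail.
- Give $C(e,t)$ all pairs and sponsors of star $t$ located at $e$, together with $w-s_{e,t}$ tokens.
- Give $C(x,j)$ exactly $\deg_j(x)w+\Delta(x,j)/3$ of the plain nodes at $x$.

Here pairs and tokens only specify equal blue and green counts. The two colors are separate batches.

**Lemma 9.** *Suppose the $u_{\ell,j}$ are bounded by a constant, $n$ is large, and*
$$\sum_ju_{\ell,j}=0\ \text{ for each }\ell,\qquad\Delta(x,j)\equiv0\pmod3\ \text{ for each }(x,j).\tag{7}$$
*Then the table gives an optimal feasible clustering of cost $1/2$. Moreover, there are residues $\bar u_{\ell,j}$ that satisfy both conditions in (7) modulo 3.*

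*Proof.* All entries are nonnegative integers. The tokens are used up because $\sum_ts_{e,t}=1$. By the first condition in (7), $\sum_j\Delta(x,j)$ equals $\sum_t\sigma_{e,t}-1$ at an element $e$, and equals 0 elsewhere. So the plain nodes are also used up.

The cluster $C(e,t)$ has $9w+\Delta$ blue nodes, equally many green nodes, and $3w+\Delta/3$ red nodes, where $\Delta=\Delta(e,t)$. It has $2w$ sponsors and at most $2w$ guests. Every other cluster $C(x,j)$ has $3\deg_j(x)w+\Delta(x,j)$ pairs, a third as many red nodes, and no guests.

All clusters are thus feasible, and the cost is $1/2$. This is optimal because midpoints carry no red nodes.

To find the residues, send $s_{e,t}-\sigma_{e,t}$ units from $t$ to $e$ along star $t$. Both $s$ and $\sigma$ satisfy (5). So $\Delta\equiv0$ on every star, and the sum of the star flows is a circulation modulo 3. Every circulation on a planar grid is a sum of circulations around cells. We can therefore cancel this one by giving each ring a constant circulation. ∎

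**Lemma 10.** *Property 1 of Lemma 6 holds for this instance.*

*Proof.* Put $\kappa=\lceil8/\varepsilon\rceil$ and $J=12\kappa$. Let $S$ be a sum of $J$ independent uniform variables on $\{0,1,2\}$, and let $\nu_i$ be its law conditioned on $S\equiv i\pmod3$.

The generating function of $S$ has a zero of order $J$ at each primitive cube root of unity $\zeta$. Thus $\mathbb E[S^h\zeta^S]=0$ for $0\le h<J$. It follows that $\nu_0,\nu_1,\nu_2$ have the same moments of all orders below $J$.

On each link, designate one ring containing it, and call the variables of the other layers *free*. Set the designated variable to minus the sum of the free ones. A link lies in at most three layers, so it has at most two free variables.

The expert draws each free $u_{\ell,j}$ independently from $\nu_{\bar u_{\ell,j}}$. Then (7) holds, and Lemma 9 applies.

Call the token and plain entries of the clusters $C(e,t)$ *exceptional*. There are $O(N)$ of them, each equal to $w+O_\varepsilon(1)$. They are the only entries whose formulas involve $s$.

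The simulator draws every free variable from $\nu_0$, sets every exceptional entry to $w$, and computes the other entries by the same formulas. These entries are integers, since all its variables are multiples of 3. It then draws the binomial counts. None of this requires a cover.

We compare the two laws of counts in three steps.

*Step 1.* Replace the expert's exceptional entries by $w$. By Lemma 5(a) and the triangle inequality, this changes the law in total variation by
$$O\big(N((1-p)w)^{-1/2}\big)=O(Nn^{-\varepsilon/4})=o(1).$$

*Step 2.* Every remaining nonconstant entry has the form $b+\eta(u)$, where $b\ge w$ and $\eta$ is an affine function of the free variables. Both $b$ and $\eta$ are the same for the expert and the simulator. Under either law, $\eta(u)$ is an integer of size $O_\varepsilon(1)$.

Replace each corresponding binomial by $Q_{b,\eta(u)}$ from Lemma 5(b). The $\ell_1$ error in each factor is $O(n^{-\varepsilon\kappa/4})=O(n^{-2})$. There are $O(n)$ factors, so the error in the product is $O(1/n)$, uniformly in $u$.

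*Step 3.* A free variable affects the blue, green and plain entries at the two ends of its link, in its own layer and in the designated ring. It thus occurs in at most 12 entries. Every mass of the product from Step 2 is therefore a polynomial of degree at most $12(\kappa-1)<J$ in each free variable.

The free variables are independent, and their moments below order $J$ do not depend on their residues. Hence the expected product is exactly the same for the expert and the simulator.

The original laws are consequently within $o(1)$ in total variation. ∎

**Theorem 4.** *Fix $\varepsilon>0$ and suppose $R=(1-p)n^{1-\varepsilon}\ge1$ for all large $n$. Unless NP = RP, no polynomial-time learner has ratio $R$ for $\Omega_2$. This holds in the Euclidean plane with optimal experts. In particular, for every constant $p<1$, no polynomial-time learner has ratio $n^{1-\varepsilon}$ for $\Omega_2$ unless NP = RP.*

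*Proof.* Lemmas 10 and 8 give the two properties required by Lemma 6. For the last statement, apply the first with $\varepsilon/2$ in place of $\varepsilon$. ∎

**Discussion.** Theorems 3 and 4 still hold if the learner may use any number of clusters, because neither proof of property 2 uses $k$. They also hold if it is told all the expert's centers, which do not depend on the cover.

On the instances of Theorem 4, the fairness constraint alone amounts to exact preservation of proportions, so it has a 5-approximation without any demonstrations (Bercea et al. 2019). Adding one interpretability constraint raises the best ratio to nearly $n$, even at $p=0.99$. By Theorem 2, adding any fixed number of fairness constraints cannot have this effect.

Our results are compatible with the experiments of Galhotra et al., which measure agreement with the expert on particular datasets. They show that a worst-case guarantee of feasibility and low cost cannot be obtained by trading the margin property for any constant fraction of labeled nodes below 1. The lower bounds use exact constraints, a growing number of clusters, and the expert's freedom to choose among many optimal clusterings.

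## 6 Summary and Future Work

We measured how much a random part of an expert's clustering helps in computing an exactly feasible $k$-center clustering. Assume NP ≠ RP and let $p$ be bounded away from 1. For the hardest fixed sets of group fairness constraints, the best ratio is $\sqrt{n/p}$ up to a factor $n^\varepsilon$, when demonstrations include centers. If an interpretability constraint is also allowed, it is $n$ up to the same factor.

We do not know whether Theorem 2 holds when demonstrations give only cluster names, or whether Theorem 4 holds when the optimum is unique. The equal representation constraint of Galhotra et al., which compares different clusters with one another, also remains to be studied in this model.
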